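# The Limits of Sublinear Rank Aggregation with Item Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far item features can reduce the number of comparisons needed to rank $n$ items. The true ranking is arbitrary, and the signs of uniformly random comparisons are observed. The benchmark is the best ranking induced by a linear function of $d$ features, where $2\le d\le n/\log n$. All bounds concern expected Kendall's Tau, in the worst case over features and rankings.

For noiseless comparisons and small $\epsilon\ge (d/n)^{2/3}\operatorname{polylog} n$, coming within $\epsilon$ of the benchmark takes $\tilde\Theta(\min\{d/\epsilon^2,\ d^{2/3}n^{1/3}/\epsilon\})$ comparisons. If the benchmark misorders at least a fixed fraction $\eta\in(0,1/20]$ of the pairs, matching its accuracy takes $\tilde\Theta(d^{2/9}n^{7/9})$ comparisons. If each comparison is flipped with a known probability $\rho\le1/4$, the cost of matching becomes $\tilde\Theta(d^{2/9}n^{7/9}+\rho n)$. Constant noise therefore restores the linear barrier for this task.

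## 1 Introduction

Ordering a collection of items from a few pairwise comparisons is a basic learning task. Without side information it requires $\Omega(n)$ comparisons, since most items must be seen at least once. Chiang, Hsieh and Dhillon [5] proposed to get below this barrier with item features. Their RABF model scores an item by a linear function of its features plus an individual correction, and their analysis gives sublinear sample complexity for good features, with or without comparison noise.

This leaves open what the individual corrections contribute. A model using features alone already comes within $\epsilon$ of the best linear ranking after $\tilde O(d/\epsilon^2)$ comparisons. With $o(n)$ comparisons almost every item is unseen, so one might expect corrections to be useless in the sublinear regime.

We show that corrections improve the sample complexity polynomially, and we determine the improvement up to logarithmic factors. Under the random sampling model of [5], with sign comparisons and $2\le d\le n/\log n$, our contributions are the following:

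- We construct features for which every method has excess error $\Omega(\min\{\sqrt{d/m},\,d^{2/3}n^{1/3}/m\})$ after $m\in[d,n]$ comparisons.
- We give a method that attains this rate, up to logarithms, for all features and true rankings when comparisons are noiseless.
- When the best linear ranking has at least a small constant error, we show that matching it takes $\tilde\Theta(d^{2/9}n^{7/9}+\rho n)$ comparisons at known noise level $\rho\le1/4$. Here noise changes the exponent of $n$.

## 2 Problem Setup and Related Work

**Problem Setup.** The items $[n]$ have distinct true scores $\mathbf s$ and a known feature matrix $X\in\mathbb R^{n\times d}$. We draw $m$ pairs $(i_t,j_t)$ independently and uniformly from $[n]^2$. For each we observe $\operatorname{sgn}(s_{j_t}-s_{i_t})$, flipped independently with a known probability $\rho\in[0,1/4]$. A method, possibly randomized, returns a ranking $\hat\pi$. Rankings list the items from worst to best.

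Let $K(\pi,\sigma)$ count the pairs ordered differently by $\pi$ and $\sigma$. Put $N=\binom n2$ and $D_{k\tau}=K/N$. Throughout, $n$ is sufficiently large and $2\le d\le n/\log n$. The letters $c,C$ denote positive absolute constants that may change between uses.

**Measuring the Quality of Features.** Let $F_X$ be the set of rankings induced by the vectors $X\mathbf w$, with ties broken by index. An arrangement of $N$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom Nj$ faces, so $|F_X|\le n^{2d}$. Define

$$\mathrm{opt}(X,\mathbf s)=\min_{\pi\in F_X}D_{k\tau}(\pi,\mathbf s).$$

The *excess error* of a method is $\mathbb E D_{k\tau}(\hat\pi,\mathbf s)-\mathrm{opt}(X,\mathbf s)$. It can be negative.

The sample bound $O(\|\mathbf r\|^2/\epsilon^2)$ of [5] uses instead the residual $\mathbf r$ of $\mathbf s$ after projection onto the features. Its constant cannot be independent of the spacing of the scores. To see this, take constant features and let $\mathbf s$ be a random arrangement of $n^{-3/2}(1,\dots,n)$. Then $\|\mathbf r\|\le1$, but the unseen items are exchangeable, so $o(n)$ comparisons leave error $1/2-o(1)$. We therefore use the scale-free quantity $\mathrm{opt}$.

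**Related Work.** Without features, constant accuracy takes $\Theta(n)$ comparisons [13], and the minimax error under constant noise has order $\min\{1,n/m\}$ [10]. Later analyses of ranking with features assume a parametric or low-rank model for the comparison probabilities [7, 9, 11, 12].

The closest results concern agnostic classification with deterministic labels, introduced by Ben-David and Urner [3]. Ben-David, Hanneke, Mansouri and Shaeiri [2] prove the bound $\tilde O(d^{2/3}H^{1/3}/\epsilon)$ for classes of VC dimension $d$ in which any two members differ on at most $H$ points. They show that it is tight for some classes.

For rankings, $H$ can have order $n^2$. Their bound is then $\tilde O(d^{2/3}n^{2/3}/\epsilon)$, which improves on $d/\epsilon^2$ only at superlinear sample sizes, and their predictor need not be transitive. We obtain $n^{1/3}$ in place of $n^{2/3}$ and output a ranking.

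Several ingredients have precedents. Our first lower bound, like that of [2], hides slightly biased coins in a region whose mass is tuned to the sample size. Working where two near-minimizers of the empirical risk disagree follows Bousquet and Zhivotovskiy [4]. Section 5 uses random compare-and-swap steps, as studied in [8], and the inverse riffle shuffle [1].

## 3 Balancing Features and Comparisons by Local Moves

If all nearly optimal linear rankings are close together, the best one is easy to approximate. If two are far apart, we will show that one of them can be improved by moving items.

**Moves.** A pair is *wrong* in a ranking $\gamma$ if $\gamma$ and $\mathbf s$ disagree on it. Set $z_\gamma(i,k)=1$ for wrong pairs and $-1$ otherwise. The *gain* of a move is the decrease it causes in $K(\cdot,\mathbf s)$. Let $(i,j]_\gamma$ consist of $j$ and the items strictly between $i$ and $j$ in $\gamma$.

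- A *jump* of $i$ over $j$ reinserts $i$ immediately beyond $j$. Its gain is $g_\gamma(i,j)=\sum_{k\in(i,j]_\gamma}z_\gamma(i,k)$.
- For a set $W$ on one side of $i$, a *shift* of $W$ over $i$ reinserts $W$, in its old order, immediately on the other side of $i$. Its gain is denoted $u_\gamma(W,i)$.

A *rule* $(\gamma,I\to J)$ lets $i$ jump over $j$ when a sampled pair $(i,j)\in I\times J$ is reported wrong in $\gamma$. Its *value* is

$$V_\gamma(I\to J)=\sum_{(i,j)\in I\times J\text{ wrong in }\gamma}g_\gamma(i,j).$$

The following lemma locates the places where moves will be tried.

**Lemma 1 (Blocks of Disagreement).** *Let $c_0$ be a small absolute constant and $\kappa=257$. Let $\Gamma=K(\alpha,\beta)$, and suppose $b=\lfloor c_0\Gamma/(n\log n)\rfloor\ge1$. After possibly exchanging $\alpha$ and $\beta$, one can construct from them a family of blocks $(A,B)$, each with its own integer $a\ge b$, such that:*

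*a. $|A|=3a$ and $|B|=b$. All of $A$ is before $B$ in $\alpha$ and after $B$ in $\beta$.*

*b. In both rankings, each item of $A$ is within $\kappa a$ positions of each item of $B$.*

*c. The sets $B$ are disjoint, and $\sum ab\ge\Gamma/2048$.*

In particular, no unordered pair is covered by two products $A\times B$, and $\sum 3ab\le\Gamma$.

In a block, let $P$ be the first $a$ items of $A$ in $\alpha$, and let $Q$ be the last $a$ items of $A$ in $\beta$. These sets may overlap. Put $M=A\setminus(P\cup Q)$, so $|M|\ge a$. Each block has eight rules, numbered in a fixed order:

$$\begin{aligned}\text{in }\alpha:&\quad A\to B,\quad B\to A,\quad M\to B,\quad B\to Q;\\ \text{in }\beta:&\quad A\to B,\quad B\to A,\quad M\to B,\quad B\to P.\end{aligned}$$

Its *listed shifts* move $B$ over an item of $M$ in either ranking, a final segment of $Q$ over an item of $B$ in $\alpha$, or an initial segment of $P$ over an item of $B$ in $\beta$.

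**Estimates.** For a sampled pair, let $\hat z_\gamma$ be $1/(1-2\rho)$ if the report contradicts $\gamma$, its negative if the report agrees, and $0$ on the diagonal. From a batch of $m$ comparisons, define

$$\hat K(\gamma)=\frac{n^2}{4m}\sum_t\hat z_\gamma(i_t,j_t).$$

Its mean is $K(\gamma,\mathbf s)-N/2$. From two independent batches, an unbiased estimate of a rule's value is

$$\hat V=\frac{n^4}{m^2}\sum_{t,t'}\mathbf 1\big[(i_t,j_t)\in I\times J,\ i'_{t'}=i_t,\ j'_{t'}\in(i_t,j_t]_\gamma\big]\,\frac{1+\hat z_\gamma(i_t,j_t)}2\,\hat z_\gamma(i'_{t'},j'_{t'}).$$

Finally, set $\omega=n^2d\log n/m$ and $\operatorname{pen}(x)=C_0(\sqrt{x\omega}+\omega)$. The constants $C_0,C_1$ are large and $c_1$ is small.

**Algorithm 1.** Use five independent batches of $m$ comparisons.

1. On batch 1, let $\alpha$ minimize $\hat K$ over $F_X$. Let $\beta$ be farthest from $\alpha$ among those $\pi\in F_X$ with $\hat K(\pi)-\hat K(\alpha)\le\operatorname{pen}(K(\pi,\alpha))$.
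2. Define $\Gamma,b$ as in Lemma 1. If $b^{3/2}<C_1n^2/m$, return $\alpha$. Otherwise construct the blocks, exchanging names if needed.
3. Using batches 2 and 3, retain the rules with $\hat V>0$. For $r\in[8]$, let $E_r$ be the union of $I\times J$ over the retained rules numbered $r$. Let $\gamma_r\in\{\alpha,\beta\}$ be their base ranking.
4. Take $m'=\lfloor c_1m/\log n\rfloor$ comparisons from batch 4. For each $i$, consider only the first sampled pair of the form $(i,j)$. If it lies in $E_r$ and is reported wrong in $\gamma_r$, place $i$ just beyond the original position of $j$. Make these jumps simultaneously, breaking ties by index, to obtain $\pi_r$.
5. The candidates are $\alpha,\pi_1,\dots,\pi_8$ and the result of each listed shift. On batch 5, return a candidate minimizing $\hat K(\pi)+\operatorname{pen}(K(\pi,\alpha))$.

**Connections to RABF.** As in [5], the output is a linear ranking with individual corrections. Here the corrections are chosen by their effect on Kendall's Tau, without a surrogate loss. The running time is polynomial in $n$ for fixed $d$.

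## 4 Sample Complexity Analysis

We first give the lower bound and then show that Algorithm 1 meets it. All proofs appear in the Appendix.

### 4.1 A Hard Instance

For an integer $1\le k\le n/4$, form $L=\lfloor n/(4k)\rfloor$ *windows*, each containing $k$ *anchors* and $k$ *floaters*. The remaining $n_0\ge n/2$ items, indexed $1,\dots,n_0$, form the *bulk*. Divide the floaters as evenly as possible into $d-1$ groups.

The first feature of item $i$ is $3v+i/(2n)$, where $v$ is its window number, with $v=L+1$ for the bulk. The other $d-1$ features indicate membership in the groups.

Draw $\theta$ uniformly from $\{\pm1\}^{d-1}$, and put

$$\phi=4mk/n^2,\qquad \zeta=\sqrt{d/(8\phi n)}.$$

Each floater in group $g$ independently receives a sign, equal to $\theta_g$ with probability $(1+\zeta)/2$, and an independent uniform tie-breaker.

The true ranking lists the windows in order and then the bulk. Within a window it lists the negative floaters, then the anchors by index, then the positive floaters. Floaters of equal sign are ordered by their tie-breakers. Let $\pi_\theta\in F_X$ be the ranking induced by $\mathbf w=(1,\theta)$.

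Only comparisons inside a window are informative about floaters. Narrow windows thus hide the individual floaters while leaving order $nk$ pairs dependent on $\theta$.

**Lemma 2 (Cost of the Windows).** *Let $d\le m\le n$, and define*

$$\psi=\min\Big\{\sqrt{d/m},\ d^{2/3}n^{1/3}/m\Big\}.$$

*Take $k=\lfloor\min\{n/4,\ d^{1/3}n^{5/3}/(68m)\}\rfloor$, and order the bulk independently of $\theta$ and the windows. On the pairs not contained in the bulk, every method makes at least $cn^2\psi$ more errors than $\pi_\theta$ in expectation.*

**Theorem 1 (Lower Bound).** *For $d\le m\le n$ and any $\rho\in[0,1/4]$, there is an $X$ for which every method has excess error at least $c\psi$ on some $\mathbf s$. If also $m\le cn/\log n$, the same holds with $c\sqrt{d/m}$ for methods whose output lies in $F_X$.*

### 4.2 A Matching Guarantee

Suppose one item is wrong against a whole set. The next lemma says that either its jumps over that set are profitable in total, or shifting the set over it is profitable.

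**Lemma 3 (Jump or Shift).** *Let $W,W'$ lie on the same side of $i$ in $\gamma$, within $\Lambda$ positions of $i$. If $\{i,j\}$ is wrong for every $j\in W$, then*

$$\sum_{j\in W}g_\gamma(i,j)\ \ge\ \frac{|W|^2}2-u_\gamma(W',i)-\Lambda|W\triangle W'|.$$

The set $W$ depends on the unknown ranking. We show that it can be approximated by a listed set $W'$, unless many triples are completely reversed. Such triples make jumps profitable directly. This gives the main structural result.

**Lemma 4 (Every Block Offers an Improvement).** *Let $b$ exceed an absolute constant. For every $\mathbf s$ and every block, one of the following holds:*

*a. One of the eight rules has value at least $cab^2$.*

*b. A listed shift has gain $u\ge b^2/32$ and reverses at most $\kappa ab+32\kappa u$ pairs.*

Uncertainty between two rankings at distance $\Gamma$ costs about $\sqrt{\Gamma\omega}$ errors. Lemma 4 lets us remove about $m\Gamma^2/n^3$ errors, up to logarithms. Maximizing the difference over $\Gamma$ gives the rate.

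**Theorem 2 (Upper Bound).** *For $d\le m\le n$, there is a method using at most $m$ comparisons whose excess error, for every $X$ and $\mathbf s$, is at most*

$$C\psi\log^{4/3}n+C\rho m/n.$$

Solving these two bounds for $m$ yields the sample complexity.

**Corollary 1 (Noiseless Comparisons).** *Let $\rho=0$ and $C(d/n)^{2/3}\log^{4/3}n\le\epsilon\le c$. The number of comparisons necessary and sufficient for worst-case excess error $\epsilon$ is*

$$\tilde\Theta\big(\min\{d/\epsilon^2,\ d^{2/3}n^{1/3}/\epsilon\}\big).$$

**Comparisons with Other Models.** Table 1 shows that combining the two kinds of information can be polynomially better than using either kind of model alone.

| Methods | Comparisons | $d=2,\ \epsilon=n^{-1/2}$ |
|---|---|---|
| Ignoring features | $\Omega(n)$ | $\Omega(n)$ |
| Output in $F_X$, such as linear Rank-SVM | $\Omega(\min\{d/\epsilon^2,n/\log n\})$ | $\Omega(n/\log n)$ |
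| Unrestricted | $\tilde\Theta(\min\{d/\epsilon^2,d^{2/3}n^{1/3}/\epsilon\})$ | $\tilde\Theta(n^{5/6})$ |

*Table 1: Worst-case noiseless sample complexity in the range of Corollary 1.*

## 5 Extensions

We now ask for zero excess error. Let $m^*(\eta,\rho)$ be the least number of comparisons with which some method guarantees

$$\mathbb E D_{k\tau}(\hat\pi,\mathbf s)\le\mathrm{opt}(X,\mathbf s)\qquad\text{whenever }\mathrm{opt}(X,\mathbf s)\ge\eta.$$

At this sample size, individual corrections fully pay for learning the feature weights.

### 5.1 Improving a Given Ranking

With $m$ noiseless comparisons, one can remove order $m^2$ errors from any ranking that has constant error.

**Lemma 5 (Gain from Swaps).** *Given a ranking $\gamma$ and $m\le n/50$ fresh comparisons, one can compute $\gamma'$ such that, with $x=D_{k\tau}(\gamma,\mathbf s)$,*

$$\mathbb E D_{k\tau}(\gamma',\mathbf s)\le x-\frac{m^2x^4}{6n^2}+C\Big(\frac{\rho m}n+\frac m{n^2}\Big).$$

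One might hope to remove order $mn$ errors, since each observed item belongs to $n-1$ pairs. The following example rules this out. Give each bulk item an independent fair bit $y_i$, and order the bulk lexicographically by $(y_i,i)$. We call this the *shuffled bulk*. Index order is wrong on each pair with probability $1/4$, and learning one of the two bits never raises that probability above $1/2$.

**Lemma 6 (The Shuffled Bulk Resists Improvement).** *On the shuffled bulk, every method makes in expectation at least as many errors as index order, minus $2m^2$. If $\rho>0$ and $m\le\rho n/1600$, the same holds with $Cn\log^2n$ in place of $2m^2$.*

### 5.2 Matching the Best Linear Ranking

Without noise, the two effects balance when $d^{2/3}n^{1/3}/m\approx m^2/n^2$. With noise, the gain on the bulk stays negligible until $m$ has order $\rho n$.

**Theorem 3 (Sample Complexity of Matching the Features).** *Fix $0<\eta\le1/20$. There is a constant $C_\eta$ such that, for every known $\rho\in[0,1/4]$,*

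$$c\big(d^{2/9}n^{7/9}+\rho n\big)\ \le\ m^*(\eta,\rho)\ \le\ C_\eta\big(d^{2/9}n^{7/9}\log^{4/9}n+\rho n\big).$$

For fixed $d$ and any fixed positive excess error, the sample complexity is at most polylogarithmic in $n$, even with noise, by step 1 of Algorithm 1. At zero excess error it is $\tilde\Theta(n^{7/9})$ without noise and $\Theta(n)$ for every fixed $\rho\in(0,1/4]$.

## 6 Conclusions

The proposal of [5] to balance features against individual corrections gives a polynomial advantage in the sublinear regime. For random noiseless sign comparisons, its limits are the $n^{1/3}$ rate for approaching the best linear ranking and the $n^{7/9}$ threshold for matching an imperfect one. Constant flip noise raises the latter threshold to $\Theta(n)$. We leave open the logarithmic gaps and the corresponding rates for adaptive comparisons or observed score differences.

## References

[1] D. Bayer and P. Diaconis. Trailing the dovetail shuffle to its lair. *Annals of Applied Probability*, 1992.

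[2] S. Ben-David, S. Hanneke, F. Mansouri, and A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.

[3] S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. In *COLT*, 2014.

[4] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[5] K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon. Rank aggregation and prediction with item features. In *AISTATS*, 2017.

[6] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

[7] J. Fan, J. Hou, and M. Yu. Uncertainty quantification of MLE for entity ranking with covariates. *JMLR*, 2024.

[8] T. Gavenčiak, B. Geissmann, and J. Lengler. Sorting by swaps with noisy comparisons. arXiv:1803.04509, 2018.

[9] Y. Liu, Y. Lin, R. Han, and Y. Xu. High-dimensional covariate-assisted ranking. arXiv:2610.26796, 2026.

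[10] C. Mao, J. Weed, and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. In *ALT*, 2018.

[11] U. N. Niranjan and A. Rajkumar. Inductive pairwise ranking: Going beyond the $n\log(n)$ barrier. In *AAAI*, 2017.

[12] A. Saha and A. Rajkumar. Ranking with features: Algorithm and a graph theoretic analysis. arXiv:1808.03857, 2018.

[13] F. Wauthier, M. Jordan, and N. Jojic. Efficient ranking from pairwise comparisons. In *ICML*, 2013.

## Appendix: Proofs

### Proof of Lemma 1

Consider the graph whose $\Gamma$ edges are the pairs on which $\alpha$ and $\beta$ disagree. The two positions of an item $j$ differ by at most $\deg j$. If $\{i,j\}$ is an edge, transitivity makes every item between them, in either ranking, adjacent to one of them. Their distance in either ranking is therefore at most $\deg i+\deg j$.

Assign each edge to an endpoint of maximum degree. Keep the items $j$ that receive at least $(\deg j)/4$ edges and have degree at least $\Gamma/(4n)$. Items failing the first condition receive at most $\Gamma/2$ edges in total, and those failing the second receive at most $\Gamma/4$. The kept items thus have total degree at least $\Gamma/4$.

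For a kept $j$, let $a$ be the power of two with $64a\le\deg j<128a$. Since $b\ge1$ and $c_0$ is small, $a\ge1$. At least $8a$ of the neighbors assigned to $j$ lie on one side of it in $\alpha$. They are all within $256a$ positions of $j$ in both rankings.

Cut the positions into cells of length $a$. Classify $j$ by $a$, by this side, and by its cells in $\alpha$ and $\beta$. Each class has at most $a$ members. For each $a$ there are $O(n/a)$ classes, because the two cell numbers differ by at most $128$.

For each class, choose one member and remove from its $8a$ neighbors those in either of its cells. Let $A$ consist of $3a$ of the remaining neighbors. These disagree with every member of the class and lie within $257a$ positions of each.

Split the class into sets $B$ of size $b$, discarding the remainder. Over all $O(\log n)$ values of $a$, the discarded degree is $O(nb\log n)\le\Gamma/8$. Keep only the blocks whose side carries the larger total degree, which is at least $\Gamma/16$. Exchange $\alpha,\beta$ if necessary. Each remaining item has degree less than $128a$, so $\sum ab\ge\Gamma/2048$. □

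### Proof of Lemma 2

The choice of $k$ gives $\phi n\ge d/2$ and $\phi\le(d/n)^{1/3}/17$. Hence $\zeta\le1/2$ and $\phi\le\zeta/24$.

Call a floater *exposed* if it is compared with an item of its own window. This has probability at most $\phi$. Condition on the sampled pairs. Give the method the bulk order and the signs and tie-breakers of all exposed floaters. From these it can simulate every report.

Let $n_g$ be the number of exposed floaters in group $g$. Each group has at most $n/d$ members, so $\mathbb En_g\le\phi n/d$. The relative entropy between the two possible laws of one sign is $\zeta\log\frac{1+\zeta}{1-\zeta}\le4\zeta^2$. By Pinsker's inequality, any guess of $\theta_g$ errs with conditional probability at least $(1-\zeta\sqrt{2n_g})/2$. By Jensen's inequality, this quantity has mean at least $1/4$.

We now compare the method with $\pi_\theta$ pair by pair.

- Consider an anchor and a floater of group $g$ in the same window. The order chosen by the method is a guess of $\theta_g$. If the floater is unexposed, a wrong guess costs $\zeta$ in expectation and a correct guess costs zero. If it is exposed, the excess is at least $-1$. The expected excess is therefore at least $\zeta/4-2\phi$.
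- For two unexposed floaters in one window, $\pi_\theta$ is an optimal prediction even given $\theta$ and the data. A pair of floaters thus has expected excess at least $-2\phi$.
- On every other pair not contained in the bulk, $\pi_\theta$ is correct.

Since $Lk\ge n/8$, the total is at least

$$Lk^2(\zeta/4-3\phi)\ge nk\zeta/64\ge cn\sqrt{dnk/m}\ge cn^2\psi.\qquad\square$$

### Proof of Theorem 1

Order the bulk by index. The first claim follows from Lemma 2, since $\pi_\theta\in F_X$.

For the second, use $k=\lfloor n/4\rfloor$, for which again $\zeta\le1/2$. For a fixed ranking $\pi$, let $\bar K_\theta(\pi)=\mathbb E[K(\pi,\mathbf s)\mid\theta]$. This measures error against a fresh draw of the floaters. The preceding argument applies without the deductions for exposure and gives

$$\mathbb E[\bar K_\theta(\hat\pi)-\bar K_\theta(\pi_\theta)]\ge k^2\zeta/4\ge cn^2\sqrt{d/m}.$$

Changing one floater changes $K(\pi,\mathbf s)$ by at most $n$. The bounded differences inequality and $|F_X|\le n^{2d}$ imply

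$$\mathbb E\max_{\pi\in F_X}\big(\bar K_\theta(\pi)-K(\pi,\mathbf s)\big)\le Cn^{3/2}\sqrt{d\log n}.$$

For $m\le cn/\log n$, this is at most half the previous lower bound. □

### Proof of Lemma 3

Call a triple *reversed* if all three of its pairs are wrong. For a wrong pair $\{i,j\}$, let $t_\gamma(i,j)$ count the reversed triples having $i,j$ as their outer items. Every item between $i$ and $j$ is wrong against at least one of them. Consequently,

$$g_\gamma(i,j)+g_\gamma(j,i)=2+2t_\gamma(i,j).\tag{1}$$

Let $w$ be the number of wrong pairs inside $W$. A shift preserves the order inside $W$, so

$$u_\gamma(W,i)=\sum_{j\in W}g_\gamma(j,i)+\binom{|W|}2-2w.$$

Each wrong pair inside $W$ forms a reversed triple with $i$, whence $\sum_{j\in W}t_\gamma(i,j)\ge w$. Summing (1) gives

$$\sum_{j\in W}g_\gamma(i,j)+u_\gamma(W,i)\ge2|W|+\binom{|W|}2\ge|W|^2/2.$$

Finally, adding an item to the shifted set, or removing one, changes the resulting order on at most $\Lambda$ pairs. Hence $|u_\gamma(W,i)-u_\gamma(W',i)|\le\Lambda|W\triangle W'|$. □

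### Proof of Lemma 4

Put $\Lambda=\kappa a$ and $\delta=(128\kappa)^{-2}$, and assume $b\ge1/\delta$. For $\gamma\in\{\alpha,\beta\}$, let $T_\gamma$ count the reversed triples whose outer pair lies in $A\times B$. By (1),

$$V_\gamma(A\to B)+V_\gamma(B\to A)\ge2T_\gamma.$$

We may therefore assume that

$$T:=\max(T_\alpha,T_\beta)\le\frac{\delta}{64\kappa}ab^2,\tag{2}$$

since otherwise alternative a holds.

Choose a score threshold, different from all scores, with exactly $\lceil\delta a\rceil$ items of $P$ above it. Call items above it *high* and the others *low*. One of the following cases applies.

1. At least $\delta a$ items of $P$ are high, and at least $\delta a$ items of $Q$ are low.
2. At most $2\delta a$ items of $P$ are high, and at most $2\delta a$ items of $Q$ are low.

The block, its moves and both cases are preserved by reversing all three orders and exchanging $\alpha\leftrightarrow\beta$ and $P\leftrightarrow Q$. This symmetry exchanges high and low.

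**Case 1.** By symmetry, assume that at least half of $M$ is high. For $i\in M$, let $W_i=\{j\in B:s_j<s_i\}$. These are the items of $B$ that are wrong against $i$ in $\alpha$. Set $W_i'=B$ if $i$ is high and $W_i'=\varnothing$ otherwise. Let $e_i=|W_i\triangle W_i'|$.

If $i$ is high, each $j\in B\setminus W_i$ and each low $q\in Q$ give a reversed triple $(j,i,q)$ in $\beta$. If $i$ is low, each $j\in W_i$ and each high $p\in P$ give a reversed triple $(p,i,j)$ in $\alpha$. Therefore $\delta a\sum_i e_i\le2T$.

If some $u_\alpha(B,i)$ exceeds $b^2/4$, alternative b holds, because that shift reverses at most $b\Lambda$ pairs. Otherwise Lemma 3, the inequality $b\le\Lambda$ and (2) give

$$\begin{aligned}V_\alpha(M\to B)&\ge\sum_{i\in M\text{ high}}\Big(\frac{(b-e_i)^2}2-\frac{b^2}4\Big)-\Lambda\sum_{i\in M}e_i\\&\ge\frac{ab^2}8-2\Lambda\sum_{i\in M}e_i\ \ge\ \frac{ab^2}{16}.\end{aligned}$$

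**Case 2.** By symmetry, assume that at least half of $B$ is low. Two high items of $Q$ that are wrong in $\alpha$ form a reversed triple with every low item of $B$. The number of $\alpha$-wrong pairs inside $Q$ is thus at most

$$2\delta a^2+2T/b\le4\delta a^2.$$

For $j\in B$, let $W_j=\{q\in Q:s_q>s_j\}$. These are the items of $Q$ that are wrong against $j$ in $\alpha$. Let $W_j'$ be the last $|W_j|$ items of $Q$ in $\alpha$.

The sets $W_j\setminus W_j'$ and $W_j'\setminus W_j$ have equal size, and every pair between them is wrong in $\alpha$. Each therefore has size at most $2\sqrt\delta\,a$. It follows that $\Lambda|W_j\triangle W_j'|\le a^2/32$.

If some $u_\alpha(W_j',j)$ exceeds $a^2/32$, alternative b holds, because that shift reverses at most $\kappa a^2$ pairs. Otherwise, note that each low $j$ has $|W_j|\ge(1-2\delta)a$, so $|W_j|^2/2\ge a^2/4$. Lemma 3 gives

$$V_\alpha(B\to Q)\ge\frac b2\cdot\frac{a^2}4-b\Big(\frac{a^2}{32}+\frac{a^2}{32}\Big)\ge\frac{ab^2}{16}.\qquad\square$$

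### Proof of Theorem 2

We analyze Algorithm 1 with batches of size $m$. Replacing $m$ by $\lfloor m/5\rfloor$ changes only constants, and the claim is trivial for $m<5d$. Write $K^*=N\cdot\mathrm{opt}(X,\mathbf s)$.

**Selection.** For fixed $\pi,\pi'$, the difference $\hat K(\pi)-\hat K(\pi')$ is a sum of independent terms bounded by $Cn^2/m$. Its variance is at most $Cn^2K(\pi,\pi')/m$. By Bernstein's inequality, it lies within $\operatorname{pen}(K(\pi,\pi'))$ of its mean except with probability $n^{-10d}$.

Apply this to all pairs from $F_X$ in step 1. Apply it conditionally to $\alpha$ and each of the $O(n^3)$ candidates in step 5. Failures contribute $O(1)$ to the expected number of errors, and we absorb this term in $\omega$.

An optimal member of $F_X$ passes the test in step 1, so it is within $\Gamma$ of the empirical minimizer. It follows that

$$\max\{K(\alpha,\mathbf s),K(\beta,\mathbf s)\}\le K^*+3\operatorname{pen}(\Gamma).\tag{3}$$

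For every candidate $\pi$, step 5 guarantees

$$K(\hat\pi,\mathbf s)\le K(\pi,\mathbf s)+2\operatorname{pen}(K(\pi,\alpha)).\tag{4}$$

Condition on a batch 1 satisfying (3), and suppose first that the algorithm continues past step 2. Then $b\ge n^{2/3}$ and $m\ge\sqrt n$, so Lemma 4 applies and $m'\ge c_1m/(2\log n)$. We claim that

$$\mathbb EK(\hat\pi,\mathbf s)-K^*\le C\operatorname{pen}(\Gamma)-\nu\Gamma^2+\rho mn,\qquad \nu=\frac{cm}{n^3\log^2n}.\tag{5}$$

**A profitable shift.** Suppose some block satisfies alternative b of Lemma 4. The resulting candidate is within $C(\Gamma+u)$ of $\alpha$. Twice its penalty is at most $C\operatorname{pen}(\Gamma)+u/2$, by the arithmetic–geometric mean inequality. Since $u/2\ge b^2/64\ge\nu\Gamma^2$, inequalities (3) and (4) imply (5).

**Profitable jumps.** Otherwise every block satisfies alternative a. For some number $r\in[8]$, the values of the rules numbered $r$ then satisfy $\sum\max(V,0)\ge cb\Gamma$.

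We bound the variance of $\hat V$ for one such rule. Put $\xi=n^2/m$. At most $Ca^2b$ triples $(i,j,k)$ have $(i,j)\in I\times J$ and $k\in(i,j]_\gamma$. Fixing either $(i,j)$ or $(i,k)$ leaves at most $Ca$ choices. Terms of $\hat V$ sharing neither sample index are independent. Terms sharing both indices contribute at most $C\xi^2a^2b$ to the variance, and those sharing exactly one contribute at most $C\xi a^3b$. Since $a\le n\le\xi$,

$$\mathbb E|\hat V-V|\le C\xi a\sqrt b.$$

Now $V\mathbf 1[\hat V>0]\ge\max(V,0)-|\hat V-V|$. The total value $V(E_r)$ of the retained rules therefore satisfies

$$\mathbb EV(E_r)\ge cb\Gamma-C\xi\Gamma/\sqrt b\ge cb\Gamma/2,$$

provided $C_1$ is large enough.

First run step 4 with correct reports. A given $(i,j)$ is the first sampled pair beginning with $i$ with probability

$$q=\frac{1-(1-1/n)^{m'}}n\ge\frac{m'}{2n^2}.$$

This probability is the same for all pairs. The gain of the simultaneous jumps differs from the sum of their separate gains by at most $3$ for each pair of moved items. Since $|E_r|\le\Gamma$, the expected number of such pairs is at most $(m'\Gamma/n^2)^2$. The expected gain is thus at least

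$$q\,\mathbb EV(E_r)-3(m'\Gamma/n^2)^2\ge\nu\Gamma^2.$$

Here we used $m'\Gamma/n^2\le c_1\Gamma/(n\log n)\le2c_1b/c_0$ and chose $c_1$ small enough.

A flipped report changes the placement of at most one item, so noise costs at most $\rho mn$ in expectation. Also $\mathbb EK(\pi_r,\gamma_r)\le n\cdot m'\Gamma/n^2\le\Gamma$. Concavity of $\operatorname{pen}$, together with (3) and (4), proves (5).

**The rate.** Maximizing over $\Gamma$ gives

$$C\operatorname{pen}(\Gamma)-\nu\Gamma^2\le C(\omega^{2/3}\nu^{-1/3}+\omega)\le\frac{Cd^{2/3}n^{7/3}\log^{4/3}n}{m}.\tag{6}$$

If the algorithm instead stops in step 2, then $\Gamma\le Cn\log n\,(n^2/m)^{2/3}$. In that case

$$\sqrt{\Gamma\omega}\le C\sqrt d\,\log n\,\frac{n^{7/3}}m\Big(\frac mn\Big)^{1/6},$$

so (3) again gives the bound on the right of (6).

In both cases we also have $\operatorname{pen}(\Gamma)\le\operatorname{pen}(N)\le Cn^2\sqrt{d/m}\log n$. Taking the smaller bound and dividing by $N$ finishes the proof. □

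### Proof of Lemma 5

Keep the off-diagonal comparisons whose items occur in no other comparison. Swap the two items of each kept pair that is reported wrong. A flipped report changes the outcome by at most $2n$ errors, so it suffices to treat $\rho=0$.

The number $Z$ of kept pairs has mean at least $m(1-1/n-4m/n)\ge m/2$. Given $Z$, they form a uniformly random matching.

Let $G(e)$ be the gain from processing the pair $e$ alone. It equals $1+2t_\gamma(e)$ if $e$ is wrong, and zero otherwise. If $\tau$ is the fraction of triples that are reversed, a uniform pair satisfies

$$\mathbb EG(e)\ge2\tau(n-2)/3.$$

For disjoint $e,e'$, let $G(e,e')$ be the gain from processing both, and put $\Delta(e,e')=G(e,e')-G(e)-G(e')$. The final order of two items depends on at most two swaps. The total gain is therefore exactly

$$\sum_eG(e)+\sum_{\{e,e'\}}\Delta(e,e').$$

Only the four pairs joining $e$ to $e'$ contribute to $\Delta(e,e')$. Thus $|\Delta|\le12$, and $\Delta$ can be computed after deleting all other items.

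Suppose the four items contain no reversed triple. In the restricted ranking, each wrong pair then gains exactly $1$ alone and at least $1$ when swapped second. Hence $\Delta\ge0$.

If the wrong pairs also contain a 4-cycle, the true ranks appear in the order $3412$. Indeed, every other permutation of four items with at least four inversions contains a reversed triple. One of the three pairings, namely $\{3,1\},\{4,2\}$, then has $\Delta=2$.

Let $\chi$ be the fraction of four-item sets containing a wrong 4-cycle. The graph of wrong pairs has largest eigenvalue at least its average degree $x(n-1)$. It therefore has at least $x^4(n-1)^4$ closed walks of length four. Only $O(n^3)$ of these repeat a vertex, and a four-item set supports at most $24$ of the others. Thus $\chi\ge x^4-C/n$. At most a fraction $4\tau$ of four-item sets contain a reversed triple, so

$$\mathbb E\Delta\ge\tfrac23(\chi-4\tau)-48\tau\ge\tfrac23x^4-51\tau-C/n.$$

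Since $Z\le n/50$, the term $2Z\tau(n-2)/3$ covers $51\tau\binom Z2$. Also $\mathbb E\binom Z2\ge m^2/8-m/2$. The expected gain is at least $m^2x^4/12-Cm$. Dividing by $N$ proves the lemma. □

### Proof of Lemma 6

Condition on the sampled pairs. The windows are independent of the bulk and can be ignored. Suppose that, given some information from which the reports can be simulated, the bits are independent with means $q_i$. For $i<j$, reversing index order has expected gain

$$G_{ij}=G_{ji}=2q_i(1-q_j)-1.\tag{7}$$

For the first claim, reveal the bit of every sampled item. If either item of a pair is unsampled, its mean is $1/2$ and (7) is nonpositive. At most $\binom{2m}2$ pairs remain, each with gain at most $1$.

The second claim takes four steps.

**Step 1: Independent signals.** Let $h=\rho/3$. For every occurrence of a bulk item $i$ in the sample, draw a conditionally independent signal $\tilde y_i\in\{-h,1+h\}$ with mean $y_i$. On a comparison of bulk items $i<j$, report that $i$ is better with probability

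$$\rho+(1-2\rho)\tilde y_i(1-\tilde y_j).$$

This is a probability because $\tilde y_i(1-\tilde y_j)\in[-\rho,1+\rho]$. Given the bits, the reports are independent and have the correct law. We may therefore reveal all the signals.

Each signal is the output of a binary symmetric channel with likelihood ratio $\lambda^{\pm1}$, where $\lambda=h/(1+h)\ge\rho/4$. Let $k_i$ count the occurrences of $i$, and put $\lambda_i=\lambda^{k_i}$. The posterior is a product measure with

$$\min(q_i,1-q_i)\ge\lambda_i/2.$$

Given the sampled pairs, the variables $v_i=2q_i-1$ are independent, centered and bounded by $1$. Write $j\prec i$ if $(k_j,j)$ precedes $(k_i,i)$ lexicographically. Put $\mu=2m/n\le\lambda/200$ and $\ell=\lceil10\log n\rceil$.

**Step 2: A good event.** With probability $1-O(n^{-3})$, all $k_i\le\ell$, and the following hold for every integer interval $I\subseteq[n_0]$, every $1\le g\le\ell$ and every bulk item $i$:

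$$\#\{j\in I:k_j\ge g\}\le2\mu^g|I|+\ell,\qquad\Big|\sum_{j\in I,\ j\prec i}v_j\Big|\le\sqrt{2|I|\ell}.\tag{8}$$

To verify this, note that $\Pr(k_j\ge g)\le\mu^g$. Multinomial counts are negatively associated [6], so the Chernoff upper bound applies to the first count. Hoeffding's inequality applies to the second sum. Each inequality fails with probability at most $2e^{-\ell}$, and a union bound suffices. The exceptional event contributes $O(1)$ to the expected gain.

**Step 3: An optimal ranking.** A posterior-optimal ranking keeps the unsampled items in index order. For suppose that unsampled items $i<j$ are reversed. Swapping them reduces their own error probability from $3/4$ to $1/4$. It does not increase the expected error against items between them, because $j$ is at least as likely as $i$ to beat any third item.

Represent an optimal ranking by distinct positions $p_i\in(0,n_0+1)$. Take $p_i=i$ for unsampled items and noninteger $p_i$ for sampled items. Put $t_i=|p_i-i|$ and $w_i=\lambda_it_i$.

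Attribute each pair to its $\prec$-larger item $i$, and evaluate its order as though the other item $j$ were still at position $j$. This gives the correct order unless $p_i$ lies between $j$ and $p_j$. The total posterior gain is therefore at most

$$\sum_{i\text{ sampled}}\ \sum_{\substack{j\prec i\\ j\text{ strictly between }i,\,p_i}}G_{ij}\ +\ R,\tag{9}$$

where $R$ counts the pairs of sampled items $j\prec i$ with $|p_i-j|\le t_j$.

By (7), $G_{ij}=-(1-q_i)-q_iv_j$ for $j>i$, and $G_{ij}=-q_i+(1-q_i)v_j$ for $j<i$. By (8), at least $t_i/2-2\ell$ unsampled items lie between $i$ and $p_i$. All of them precede $i$ under $\prec$. The inner sum in (9) is thus at most

$$-\frac{\lambda_i}2\Big(\frac{t_i}2-2\ell\Big)+\sqrt{2t_i\ell}\ \le\ -\frac{w_i}8+\frac{5\ell}{\lambda_i}.\tag{10}$$

**Step 4: The remaining pairs.** Consider a pair $j\prec i$ counted by $R$, so that $\lambda_i\le\lambda_j$.

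- If $w_j\le w_i$, charge the pair to $i$. Then $|j-p_i|\le w_i\lambda^{-k_j}$.
- Otherwise charge it to $j$. Then $|i-j|\le t_i+t_j\le2w_j\lambda^{-k_i}$.

Fix an item $i$ and a count $g\ge1$. Among the pairs charged to $i$, the partners occurring exactly $g$ times lie in two intervals of total length at most $6w_i\lambda^{-g}$. By (8), the total charge to $i$ is at most

$$12w_i\sum_{g\ge1}(\mu/\lambda)^g+C\ell^2\le w_i/8+C\ell^2.$$

The terms $w_i/8$ cancel against (10). The gain is at most $Cn\ell^2+5\ell\sum_i\lambda_i^{-1}$. Finally,

$$\mathbb E\lambda_i^{-1}\le\Big(1+\frac1{n\lambda}\Big)^{2m}\le e^{\mu/\lambda}\le e,$$

so the expected gain is $O(n\log^2n)$. □

### Proof of Theorem 3

**Lower bound.** Use the instance of Lemma 2 with the shuffled bulk. Every member of $F_X$ orders the bulk by index or in reverse. These orders have $\frac14\binom{n_0}2$ and $\frac34\binom{n_0}2$ expected errors, respectively. Since $n_0\ge n/2$, the bounded differences inequality gives $\mathrm{opt}(X,\mathbf s)\ge1/20$ except with probability $e^{-cn}$.

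A method meeting the definition of $m^*$ must therefore satisfy, under this prior,

$$\mathbb E[K(\hat\pi,\mathbf s)-K(\pi_\theta,\mathbf s)]\le Ne^{-cn}.\tag{11}$$

Take $m_1=\lfloor c'd^{2/9}n^{7/9}\rfloor$, which lies in $[d,n]$ for large $n$. Both terms defining $n^2\psi$ are at least $(c')^{-5/2}m_1^2$. For small $c'$, Lemmas 2 and 6 make the left side of (11) at least $cn^2\psi-2m_1^2\ge m_1^2$. This is a contradiction.

Next take $m_2=\lfloor\rho n/1600\rfloor$, and suppose $m_2\ge m_1$. The same lemmas bound the left side of (11) below by $cn^{4/3}-Cn\log^2n$, again a contradiction. Since a method can discard comparisons, $m^*>\max(m_1,m_2)$.

**Upper bound.** Let $m=\lceil C'_\eta(d^{2/9}n^{7/9}\log^{4/9}n+\rho n)\rceil$. Suppose first that $m\le n/50$. Apply Theorem 2, and then apply Lemma 5 with fresh comparisons.

The function $x\mapsto x-m^2x^4/(6n^2)$ is increasing, concave and $1$-Lipschitz on $[0,1]$. When $\mathrm{opt}\ge\eta$, Jensen's inequality bounds the final excess error by

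$$-\frac{\eta^4m^2}{6n^2}+C\Big(\frac{d^{2/3}n^{1/3}\log^{4/3}n}m+\frac{\rho m}n+\frac m{n^2}\Big).$$

This is nonpositive for sufficiently large $C'_\eta$.

If $m>n/50$, it suffices to give a method using $O_\eta(n)$ comparisons. With $\bar m$ comparisons, let $S_i$ be the reported wins minus losses of item $i$, and let $R_i$ be its true rank. Then

$$\mathbb ES_i=(1-2\rho)\frac{2\bar m}{n^2}(2R_i-n-1),\qquad\operatorname{Var}S_i\le\frac{2\bar m}n.$$

Rescaling $S_i$ gives an estimate of $R_i$ whose absolute error $e_i$ satisfies $\mathbb Ee_i\le n\sqrt{n/\bar m}$. Sort the items by these estimates. A wrong pair satisfies $|R_i-R_j|\le2\max(e_i,e_j)$, so there are at most $4\sum_ie_i$ wrong pairs. Taking $\bar m=\lceil Cn/\eta^2\rceil$ gives expected error at most $\eta\le\mathrm{opt}(X,\mathbf s)$. □
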